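# Forecasting Learning Curves for Stochastic Gradient Descent on Nonconvex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether more data is worth collecting depends on a part of the learning curve that has not been observed. Sample complexity guarantees for such predictions have centered on linear and generalized linear models. We consider one-pass stochastic gradient descent (SGD) on nonconvex models with $d$ parameters and analytic losses, including two-layer networks of fixed width. The inputs have an arbitrary unknown sub-Gaussian distribution, and the labels are arbitrary. We show that forecasting the test loss over the first $\tau d$ steps takes $d^{\,1-e^{-\Theta(\tau)}}$ pilot samples, for $\tau$ between a large constant and order $\log\log d$. The upper bound extrapolates the loss curve of one short run. It rests on a closed recursion for a mean and a covariance, which shows that every such curve is close to analytic. The lower bound holds for every forecaster, even one with the raw pilot data and unlimited computation.

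## 1 Introduction

Suppose a pilot sample is too small to train a useful model. Can it still tell us how well training would go with much more data? Kong & Valiant (2018) showed that it can for linear regression, and for a logistic model with Gaussian inputs: the performance of the best linear predictor can be estimated from $o(d)$ samples. They left more general model classes and losses open.

The question changes when the model learns its features. The loss is then nonconvex, and what matters is the loss that the training algorithm actually reaches. Its learning curve can contain long plateaus followed by rapid drops (Saad & Solla, 1995), and it is no longer a function of a covariance spectrum.

In this paper we answer the question for one-pass SGD in the standard high-dimensional scaling. For a pilot of size $n\le d$, the answer is governed by

$$\Lambda=\frac{\log d}{\log (2d/n)} .$$

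When $\Lambda$ is large and $n\le d/\mathrm{polylog}(d)$, the curve can be forecast for $\Theta(d\log\Lambda)$ steps, and in the worst case no further.

### 1.1 Our Contributions

- We show that a closed recursion for a mean and a covariance predicts the learning curve for all sub-Gaussian inputs and all label distributions (Theorem 1).
- We deduce that on every window of order $d$ steps, the curve is within $O(d^{-1/4})$ of an analytic function with dimension-free bounds (Theorem 2).
- We give an explicit forecaster for $\tau d$ steps that uses $d^{\,1-e^{-O(\tau)}}$ samples (Theorem 3). Sublinear forecasting extends to all smooth Lipschitz losses (Corollary 1).
- We prove that $d^{\,1-e^{-\Omega(\tau)}}$ samples are necessary, already for a single neuron (Theorem 4).

## 2 Related Work

Dicker (2014) and Verzelen & Gassiat (2018) studied estimation of the explained variance in linear regression with fewer samples than dimensions. The closest work to ours is Kong & Valiant (2018). For an unknown covariance, they obtain error $O(\epsilon)$ from about $d^{1-\sqrt\epsilon}$ samples and prove a matching lower bound. Wang & Xu (2027) prove a sharp stability exponent for extrapolating the bias of ridge regression, and forecast nonlinear learners empirically. Viering & Loog (2021) survey curve fitting. A sharp forecasting horizon is known for the number of unseen species (Orlitsky et al., 2016).

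Another line of work computes learning curves from a known distribution. Bordelon & Pehlevan (2022) obtain the exact curve of SGD on the square loss from a recursion for the second moment of the weight error. Our recursion (2) is a nonlinear counterpart of theirs. For nonlinear models, Saad & Solla (1995), Ben Arous et al. (2022) and Collins-Woodfin et al. (2023) derive limiting equations, assuming Gaussian data or a closed family of summary statistics. We need neither assumption.

Several of our tools are classical. Gaussian moment closure is used in filtering (Särkkä, 2007), and comparison through backward test functions is standard in weak error analysis (Talay & Tubaro, 1990). Iterated Poincaré inequalities appear in Chatterjee (2009). The loss of precision in analytic continuation is quantified by Demanet & Townsend (2019) and Trefethen (2020). Our hard instance resembles the staircase targets of Abbe et al. (2022). It uses a clock to simulate a map by a flow, as in Branicky (1995), and second moment bounds on overlaps, as in Banks et al. (2018).

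## 3 Problem Definition and Setup

An example is a pair $(X,y)\sim P$, with $X\in\mathbb R^{d\times k}$ and an arbitrary label $y$. The weights $w\in\mathbb R^d$ incur loss $\ell(X^\top w,y)$. Write $g=\nabla_u\ell(u,y)$. The population loss, the SGD iterates on fresh examples, and the learning curve are

$$R(w)=\mathbb E\,\ell(X^\top w,y),\qquad w_{t+1}=w_t-\tfrac1d X_t\,g(X_t^\top w_t,y_t),\qquad L_t=\mathbb E R(w_t). \tag{1}$$

A constant factor in the step size can be absorbed into $\ell$. The initial point is deterministic, with $\|w_0\|\le B$. We assume the following.

**(A1)** For all $v\in\mathbb R^d$ and $p\ge1$, $\;(\mathbb E|X^\top v|^p)^{1/p}\le B\sqrt p\,\|v\|$.

**(A2)** Each $\ell(\cdot,y)$ extends to an entire function, $|\ell(0,y)|\le B$, and $|g(u+iv,y)|\le Be^{B|v|^2}$ for $u,v\in\mathbb R^k$.

We do not assume convexity, independent coordinates, or a teacher model.

A forecaster knows $\ell$ and $w_0$, receives $n\le d$ independent examples from the unknown $P$, and outputs estimates $\hat L_t$. The minimax error is

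$$\mathcal E(n,d,\tau)=\sup_{\ell,w_0}\ \inf_{\hat L}\ \sup_P\ \max_{t\le\tau d}\ \mathbb E|\hat L_t-L_t| .$$

Throughout, $K$ and $c$ are positive constants that depend only on $B$ and $k$, and may change between lines. Unmarked matrix norms are operator norms.

## 4 Analytic Continuation of Learning Curves

### 4.1 A Closed Recursion for Arbitrary Data

Let $Q(w)=\mathbb E[Xgg^\top X^\top]$, with $g$ evaluated at $(X^\top w,y)$. Starting from $\mu_0=w_0$ and $C_0=0$, let $G_t\sim\mathcal N(\mu_t,C_t/d)$ and define

$$
\begin{gathered}
b_t=\mathbb E\nabla R(G_t),\qquad A_t=\mathbb E\nabla^2R(G_t),\qquad Q_t=\mathbb E\,Q(G_t),\\
\mu_{t+1}=\mu_t-\tfrac1d b_t,\qquad C_{t+1}=\left(I-\tfrac1dA_t\right)C_t\left(I-\tfrac1dA_t\right)+\tfrac1dQ_t .
\end{gathered}\tag{2}
$$

**Theorem 1.** *For every deterministic $w_0$, of any norm, every $\tau\ge1$ and every $t\le\tau d$,*

$$|L_t-\mathbb ER(G_t)|\le e^{K\tau}d^{-1/4},\qquad \operatorname{Var}R(w_t)\le e^{K\tau}/d .$$

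*Proof.* The full argument is in Appendix A. Its main observation is that (A1) forces $\|\nabla^3R\|_F^2\le Kd^{3/2}$. Over a Gaussian cloud with covariance of order $I/d$, the gradient is therefore nearly affine. One step of SGD then acts on smooth test functions almost exactly like one step of (2). ∎

### 4.2 Local Analyticity

**Theorem 2.** *There is $r_0=r_0(B,k)\in(0,1]$ with the following property. Let $J=\lfloor r_0d\rfloor\ge1$. For every $t_0\ge0$ there are real coefficients $|c_i|\le K\,12^{-i}$ such that*

$$\Big|L_{t_0+t}-L_{t_0}-\sum_{i\ge1}c_i\,(t/J)^i\Big|\le Kd^{-1/4}\qquad(0\le t\le J).$$

*Proof.* We restart (2) at $w_{t_0}$ and recognize it as an Euler scheme for a holomorphic differential equation. Appendix B gives the details. ∎

The constants do not depend on $t_0$. Thus the same regularity holds on a plateau, during the escape from it, and afterwards.

### 4.3 Forecasting from a Short Run

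The forecaster runs SGD on at most half of the pilot and measures the loss on the other half. It interpolates these measurements by a polynomial of degree $\lfloor\Lambda/48\rfloor$. It then repeatedly moves half a window forward and interpolates its own predictions, dividing the degree by six each time.

**Theorem 3.** *Let $\tau\ge1$ and $0<\epsilon\le1/2$. If $\Lambda\ge e^{K\tau}\log(1/\epsilon)$, then this forecaster satisfies $\mathbb E|\hat L_t-L_t|\le\epsilon$ for all $t\le\tau d$.*

The proof is in Appendix C. Three consequences are worth noting.

- For fixed $\tau$ and $\epsilon$, the pilot has size $d^{1-\Omega(1)}$. The loss changes by only $o(1)$ during the pilot run, yet that change determines the curve up to step $\tau d$.
- With $n=d$, the forecast reaches order $d\log\log d$ steps.
- The forecaster never estimates $P$ or solves (2). It uses $O(\log d)$ loss values.

#### 4.3.1 Special Case 1: Two-Layer Networks

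Take a network $\sum_{a=1}^k\operatorname{erf}(w^a\cdot x)$ with square loss and bounded labels. Stack the vectors $w^a$ into $w$, and let column $a$ of $X$ contain $x$ in block $a$. Then (A1) holds for every sub-Gaussian $x$, and (A2) holds because $|\operatorname{erf}(u+iv)|\le1+2|v|e^{v^2}$. Theorem 3 therefore covers the soft committee machine on arbitrary sub-Gaussian data. Sine and Gaussian activations are covered too.

#### 4.3.2 Special Case 2: Smooth Losses

Analyticity determines the exponent, but it is not needed for sublinear forecasting.

**Corollary 1.** *Replace (A2) by the conditions that $|\ell(0,y)|\le B$, $|g|\le B$, and $g(\cdot,y)$ is $B$-Lipschitz. For all $\tau\ge1$ and $\epsilon>0$ there is $\beta>0$ such that, for large $d$, a pilot of size $d^{1-\beta}$ forecasts $\tau d$ steps with error at most $\epsilon$.*

This includes misspecified logistic regression and tanh networks with bounded labels. The forecaster runs its pilot on a smoothed loss (Appendix C).

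## 5 The Limit of Forecasting

Theorem 1 shows that the loss of a run stays nearly deterministic for order $d\log d$ steps. One might hope to forecast that far by using the raw data. This is impossible.

**Theorem 4.** *There are absolute constants $B_0,K_0,d_0$ such that the following holds for $B\ge B_0$, $d\ge d_0$ and every $k\ge1$.*

*(a) If $n\le d/(\log d)^{K_0}$ and $\tau\ge K_0\log(2+\Lambda)$, then $\mathcal E(n,d,\tau)\ge1/24$.*

*(b) If $n\le d\,e^{-K_0(\log\log d)^2}$ and $\tau\ge K_0\log^2(2+\Lambda)$, then the same bound holds for the single bounded loss $\ell(u,y)=3\cos(u+y)$.*

*Proof.* Appendices D and E contain the proof, which we sketch here. The data hide a chain of directions $v_0,\dots,v_m$, and an even function of the projection on $v_j$ points to $v_{j+1}$. SGD follows one link in $O(d)$ steps. In contrast, the overlap that the pilot can achieve with the hidden direction is squared at each link. After $O(\log(2+\Lambda))$ links, the pilot cannot tell whether the chain ends in a drop of the loss. ∎

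Up to an affine change, the loss in (b) is the square loss of the neuron $e^{iu}$ against a label on the unit circle.

**Corollary 2.** *Fix $B\ge B_0$ and $0<\epsilon<1/24$. There are constants $c,K$, which may also depend on $\epsilon$, such that for large $d$ and $K\le\tau\le c\log\log d$, the smallest $n$ with $\mathcal E(n,d,\tau)\le\epsilon$ is*

$$n=d^{\,1-e^{-\Theta(\tau)}} .$$

*Proof.* Let $n=\lfloor d^{1-\beta}\rfloor$ with $(\log d)^{-1/2}\le\beta\le1/2$. Then $\Lambda\asymp1/\beta$ and $n\le d/(\log d)^{K_0}$. Theorem 3 applies when $\log(1/\beta)$ is a large multiple of $\tau$. Theorem 4(a) applies when it is a small multiple of $\tau$. ∎

## 6 Conclusion

The learning curve of a fixed-width nonconvex model can be forecast from a vanishing fraction of its training data, with no model for the labels. Extrapolating one short run attains the optimal sample complexity $d^{\,1-e^{-\Theta(\tau)}}$.

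Two gaps remain. First, the matching lower bound uses a Lipschitz loss with a linear part. For bounded losses, we place the horizon only between $d\log\Lambda$ and $d\log^2\Lambda$. Second, the lower bound does not cover pilots larger than $d/\mathrm{polylog}(d)$. Growing width and nonsmooth activations are also outside our assumptions.

## A Proof of Theorem 1

By (A2) and Cauchy's estimates, the derivatives of $\ell$ of orders one to three are bounded by $K$ on $\mathbb R^k$. Write $O_*(a)$ for a random variable whose $L^p$ norm is at most $K_pa$ for each fixed $p$. Assumption (A1) gives $\|X\|=O_*(\sqrt d)$, and $|X^\top v|=O_*(1)$ for deterministic unit $v$.

### A.1 SGD preserves smooth test functions

Define

$$M(\Phi)=\max_{1\le i\le3}\ \sup_{w,\ \|v\|=1}\big|\nabla^i\Phi(w)[v,\dots,v]\big| .$$

By polarization, $KM(\Phi)$ also bounds mixed directional derivatives. We have $M(R)\le K$. Let $w^+=w-Xg/d$ and $\mathcal P\Phi(w)=\mathbb E\Phi(w^+)$. We claim that

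$$M(\mathcal P\Phi)\le(1+K/d)\,M(\Phi).\tag{3}$$

Fix a unit vector $v$, and let $u_i$ be the $i$-th derivative of $w^+$ along $v$. Each of $w^+-w$, $u_1-v$, $u_2$ and $u_3$ has the form $X\gamma/d$ with $|\gamma|=O_*(1)$. So each has norm $O_*(d^{-1/2})$, and inner product $O_*(1/d)$ with any deterministic unit vector. In particular, $\|u_1\|^2=1+O_*(1/d)$.

The $i$-th derivative of $\Phi(w^+)$ has leading term $\nabla^i\Phi(w^+)[u_1,\dots,u_1]$. Its expected absolute value is at most $(1+K/d)M(\Phi)$. The other terms that occur are

$$\nabla\Phi(w^+)[u_2],\qquad 3\nabla^2\Phi(w^+)[u_1,u_2],\qquad \nabla\Phi(w^+)[u_3].$$

In these terms, replacing $w^+$ by $w$ and $u_1$ by $v$ costs $M(\Phi)\,O_*(1/d)$. What remains is the inner product of $u_2$ or $u_3$ with a deterministic vector of norm at most $KM(\Phi)$. This is again $M(\Phi)\,O_*(1/d)$, which proves (3).

Fix $t\le\tau d$ and put $\Phi_s=\mathcal P^{t-s}R$, so that $M(\Phi_s)\le e^{K\tau}$. The process $\Phi_s(w_s)$ is a martingale from $L_t$ to $R(w_t)$. Taylor's theorem gives $\Phi_{s+1}(w^+)-\Phi_{s+1}(w)=e^{K\tau}O_*(1/d)$. Each martingale increment therefore has variance at most $e^{K\tau}/d^2$. Summing proves the variance bound.

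### A.2 The gradient is nearly affine

Both $\nabla^3R(w)$ and $\nabla Q(w)$ have the form $\mathbb E\sum_{a,b,c}h_{abc}\,X_a\otimes X_b\otimes X_c$. Here the $X_a$ are the columns of $X$, and the random coefficients satisfy $|h_{abc}|\le K$. With $X'$ an independent copy of $X$,

$$\|\nabla^3R(w)\|_F^2+\|\nabla Q(w)\|_F^2\le K\,\mathbb E\|X^\top X'\|^3\le K\,\mathbb E\|X'\|^3\le Kd^{3/2}.$$

The middle step is (A1), applied conditionally on $X'$.

Since $\|b_s\|,\|A_s\|,\|Q_s\|\le K$, recursion (2) gives $\|C_s\|\le e^{K\tau}$. For a function $F$ with vector or matrix values, the Gaussian Poincaré inequality then gives

$$\mathbb E\|F(G_s)-\mathbb EF(G_s)\|_F^2\le e^{K\tau}d^{-1}\,\mathbb E\|\nabla F(G_s)\|_F^2 .$$

Applying it to $\nabla^2R$ and to $Q$, we get

$$\mathbb E\|\nabla^2R(G_s)-A_s\|_F^2+\mathbb E\|Q(G_s)-Q_s\|_F^2\le e^{K\tau}d^{1/2}.\tag{4}$$

Let $\beta_s=b_s+A_s(G_s-\mu_s)$. The residual $\nabla R(G_s)-\beta_s$ has mean zero and Jacobian $\nabla^2R(G_s)-A_s$. A second application gives

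$$\mathbb E\|\nabla R(G_s)-\beta_s\|^2\le e^{K\tau}d^{-1/2}.\tag{5}$$

### A.3 Comparing one step

Let $\Delta$ be an SGD increment from $G_s$. Let $\Delta'=(-\beta_s+Q_s^{1/2}\gamma)/d$, with $\gamma$ an independent standard Gaussian vector. Then $G_s+\Delta'$ has the law of $G_{s+1}$. Telescoping gives

$$L_t-\mathbb ER(G_t)=\sum_{s<t}\mathbb E\big[\Phi_{s+1}(G_s+\Delta)-\Phi_{s+1}(G_s+\Delta')\big].$$

Expand each summand around $G_s$. Omitting factors $e^{K\tau}$, the terms are bounded as follows.

- The conditional means of $\Delta$ and $\Delta'$ differ by $(\beta_s-\nabla R(G_s))/d$. By (5), this contributes $d^{-5/4}$.
- Their conditional second moments differ by $(Q(G_s)-Q_s-\beta_s\beta_s^\top)/d^2$. We have $\|\nabla^2\Phi_{s+1}\|_F\le e^{K\tau}\sqrt d$ and $\mathbb E\|\beta_s\|^3\le e^{K\tau}$. By (4), this contributes $d^{-2}d^{1/2}d^{1/4}=d^{-5/4}$.
- The remainders contribute $\mathbb E\|\Delta\|^3+\mathbb E\|\Delta'\|^3$, which is at most of order $d^{-3/2}$.

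Summing over at most $\tau d$ steps proves the theorem. ∎

## B Proof of Theorem 2

Condition on $w_{t_0}=w$ and restart time at zero. It suffices to prove the expansion for $\mathbb ER(w_t)-R(w)$ uniformly in $w$, and then to average the coefficients over $w$.

**Truncation.** By (A1) and a net argument, $\mathbb P(\|X\|>K\sqrt d)\le e^{-d}$. Replace $X$ by zero on this event, which preserves (A1). Over $d$ steps, the original and truncated runs agree except with probability $de^{-d}$, and both move by $O_*(\sqrt d)$. Both population losses are $K$-Lipschitz, and their difference is $Ke^{-d/2}$-Lipschitz. Hence $\mathbb ER(w_t)-R(w)$ changes by at most $Kde^{-d/2}$. We may therefore assume that $\|X\|\le K\sqrt d$.

**Complex Gaussian averages.** Let $h$ be an entry of $g$, $\nabla g$ or $gg^\top$, or the function $\ell(\cdot,y)-\ell(X^\top w,y)$. Cauchy's estimate on a polydisc of radius $\sqrt j$, together with (A2), gives

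$$|\partial^\alpha h(u)|\le K^{j+1}\sqrt{j!}\;e^{K|u-X^\top w|^2}\qquad(u\in\mathbb C^k,\ |\alpha|=j).\tag{6}$$

For the last choice of $h$, the case $j=0$ follows by integrating $g$ along a segment. For a complex $k\times k$ matrix $S$, define

$$\mathcal H_Sh(u)=\sum_{j\ge0}\frac1{2^jj!}\Big(\sum_{a,b}S_{ab}\,\partial_a\partial_b\Big)^jh(u).$$

Since $\sqrt{(2j)!}\le2^jj!$, the series converges geometrically when $\|S\|\le c$. Its sum is holomorphic in $(u,S)$ and bounded by $Ke^{K|u-X^\top w|^2}$. For real $u$ and small $S\succeq0$, it equals the average of $h$ under $\mathcal N(u,S)$. Indeed, by (6) the Taylor series of $h(u+z)$ is dominated by a multiple of $e^{K|z|^2}$, so it can be integrated term by term.

**A holomorphic equation.** Equip complex pairs $(\mu,C)$ with the norm $\max(\|\mu\|,\|C\|)$. Consider a ball of small constant radius around $(w,0)$, and substitute $u=X^\top\mu$ and $S=X^\top CX/d$. On this ball $\|S\|\le c$, and (A1) gives $\mathbb Ee^{2K|X^\top(\mu-w)|^2}\le K$.

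By Hölder's inequality and (A1), the holomorphic functions

$$b=\mathbb E[X\,\mathcal H_Sg],\qquad A=\mathbb E[X\,\mathcal H_S(\nabla g)X^\top],\qquad \bar Q=\mathbb E[X\,\mathcal H_S(gg^\top)X^\top],\qquad \bar R=\mathbb E\,\mathcal H_S\ell-R(w)$$

have norm at most $K$ on the ball. By Cauchy's estimate, they are $K$-Lipschitz on the ball of half the radius.

For small $r_0$, Picard iteration gives a holomorphic solution of

$$\dot\mu=-b,\qquad \dot C=\bar Q-AC-CA,\qquad (\mu,C)(0)=(w,0)$$

on $|z|\le12r_0$ that stays in the smaller ball. Thus $f(z)=\bar R(\mu(z),C(z))$ is holomorphic on this disc, with $|f|\le K$ and $f(0)=0$.

Recursion (2) is the Euler scheme for this equation with step $1/d$, plus a term $ACA/d^2$ of norm at most $K/d^2$. For $t\le J$, it stays in the smaller ball and within $K/d$ of the solution. Theorem 1 now gives

$$|\mathbb ER(w_t)-R(w)-f(t/d)|\le Kd^{-1/4}.$$

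The $i$-th Taylor coefficient of $f$ is at most $K(12r_0)^{-i}$ in absolute value, and $J/d\le r_0$. This proves the theorem. ∎

## C Proofs of Theorem 3 and Corollary 1

### C.1 One extrapolation step

Suppose we have estimates of $L_{t_0+is}$ for $i=0,\dots,q$, each with expected absolute error at most $\delta$. Suppose also that $qs=\alpha J$ with $\alpha\le1$. We interpolate these estimates by a polynomial of degree $q$.

In the variable $z=(t-t_0)/J\in[0,1]$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{i=0}^q\frac{(q/\alpha)^q}{i!\,(q-i)!}\le(2e/\alpha)^q\le(6/\alpha)^q .$$

By Theorem 2, the curve equals a polynomial of degree $q$ plus a remainder of size at most $K(z/12)^{q+1}+Kd^{-1/4}$. Interpolation reproduces the polynomial exactly, and $z\le\alpha$ at the nodes. So at every $t\in[t_0,t_0+J]$, the expected error is at most

$$(6/\alpha)^q\,(\delta+K_1d^{-1/4})+K_12^{-q}\tag{7}$$

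for a fixed constant $K_1$.

### C.2 Proof of Theorem 3

Since $\Lambda\le\log_2d$, the hypothesis makes $d$ as large as we need. It also gives $\Lambda\ge2$, and hence $n\ge\sqrt d$. Let $q_j=\lfloor\Lambda/(48\cdot6^j)\rfloor$.

*Stage 0.* Run SGD for $N=\min(\lfloor n/2\rfloor,J)$ steps, and evaluate the iterates on the unused examples. For $t\le d$ we have $\mathbb E\|w_t\|^2\le K$, because each step has drift at most $K/d$ and variance at most $K/d$. Combining this with the variance bound of Theorem 1, each measured loss has expected error at most $Kn^{-1/2}\le Kd^{-1/4}$.

Apply (7) with $t_0=0$, $q=q_0$ and $s=\lfloor N/q_0\rfloor$. Then $\alpha\ge n/(6d)$, so

$$(6/\alpha)^{q_0}\le(2d/n)^{6q_0}\le d^{1/8}.$$

In particular, $2^{q_0}\le d^{1/8}$. The error on $[0,J]$ is therefore at most $K_22^{-q_0}$, where we take $K_2\ge31K_1$.

*Stage $j\ge1$.* Let $J'=\lfloor J/2\rfloor$. Apply (7) with $t_0=jJ'$, $q=q_j$ and $s=\lfloor J'/q_j\rfloor$. All nodes lie in the previous window, and $\alpha\ge1/5$. Suppose that the previous error is at most $K_22^{-q_{j-1}}$ and that $q\ge1$. Since $q_{j-1}\ge6q$ and $d^{-1/4}\le2^{-q_{j-1}}$, the new error is at most

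$$30^q\,2^{-6q}(K_2+K_1)+K_12^{-q}\le\big[\tfrac{15}{16}(K_2+K_1)+K_1\big]2^{-q}\le K_22^{-q}.$$

At most $K\tau$ stages cover $[0,\tau d]$. If the constant in the hypothesis is large enough, then $q_j\ge\max(1,\log_2(K_2/\epsilon))$ at all of these stages. ∎

### C.3 Proof of Corollary 1

Convolve $\ell(\cdot,y)$ with $\mathcal N(0,\sigma^2I)$, where $\sigma\le1$. The new gradient is bounded by $Be^{|v|^2/(2\sigma^2)}$ at $u+iv$, so (A2) holds with a constant depending on $\sigma$. On $\mathbb R^k$, the loss and its gradient change by at most $K\sigma$.

Run SGD for both losses on the same examples, and let $e_t$ be the difference of the iterates. Then $e_{t+1}=e_t-X_t\gamma_t/d$ with $|\gamma_t|\le K(|X_t^\top e_t|+\sigma)$. By (A1),

$$\mathbb E\|e_{t+1}\|^2\le(1+K/d)\,\mathbb E\|e_t\|^2+K\sigma^2/d .$$

The two learning curves thus differ by at most $e^{K\tau}\sigma$, with $K$ independent of $\sigma$. Choose $\sigma$ to make this at most $\epsilon/2$. For $n=\lfloor d^{1-\beta}\rfloor$ we have $\Lambda\to1/\beta$. So for small $\beta$, Theorem 3 forecasts the smoothed curve to within $\epsilon/2$. ∎

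## D The Hard Instance and Its Dynamics

It suffices to treat $k=1$, and we write $x$ for $X$. From here on all constants are absolute. In particular, they do not depend on the chain length $m$ or the block size $p$, which are chosen in Appendix E.2.

### D.1 A chain of hidden directions

The parameters are $m+1$ blocks $w=(w^0,\dots,w^m)$ in $\mathbb R^p$, a scalar clock $\xi$, and a scalar trigger $r$. Any remaining coordinates are unused. Block $j$ contains a unit vector $v_j$, and we write $\theta_j=\langle w^j,v_j\rangle$. The vector $v_0$ is known, and the initial point is $(w,\xi,r)=(v_0,0,0)$.

Let $\phi(s)=\frac12(\cos s-e^{-1/2})$ and $\psi(\theta)=\frac12e^{-1/2}(\cosh\theta-1)$. Note that $\phi$ is even, satisfies $|\phi|\le1$, and has Gaussian mean zero. For a standard Gaussian vector $a$ and unit vectors $v,v'$,

$$\mathbb E\big[\phi(\langle v,a\rangle)\cos\langle w,a\rangle\big]=e^{-\|w\|^2/2}\psi(\langle w,v\rangle),\qquad 0\le\mathbb E\big[\phi(\langle v,a\rangle)\phi(\langle v',a\rangle)\big]\le\langle v,v'\rangle^2.\tag{8}$$

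Both facts follow from $\mathbb E[\cos\langle v,a\rangle\cos\langle w,a\rangle]=e^{-(1+\|w\|^2)/2}\cosh\langle w,v\rangle$.

The data are built from independent *sources*.

- Source $j<m$ draws a standard Gaussian $a_j$ in block $j$. It also draws $z_j\sim\mathcal N\big(\phi(\langle v_j,a_j\rangle)v_{j+1},I\big)$ in block $j+1$.
- Source $m$ draws a standard Gaussian $a_m$ in block $m$. It also draws a sign $\zeta$ with $\mathbb E[\zeta\mid a_m]=\iota\,\phi(\langle v_m,a_m\rangle)$. The bit $\iota\in\{0,1\}$ distinguishes our two hypotheses.

For $i\in\{0,1\}$, let $\Pi_i$ project onto the blocks of parity $i$. Define six potentials:

$$E_i=-e^{-\|\Pi_iw\|^2/2},\qquad N_i=e^{-\|\Pi_iw\|^2}-2e^{-1/2}e^{-\|\Pi_iw\|^2/2},\qquad F_i=-\mathbb E\sin\Big\langle w,\sum_{j\equiv i,\ j<m}(a_j+z_j)\Big\rangle .$$

Each is a linear combination of at most two functions $\mathbb E\cos(\langle w,x\rangle+y)$. Here $x$ has law $\mathcal N(0,\Pi_i)$, or $\mathcal N(0,2\Pi_i)$, or that of the sum in $F_i$. That sum is a Gaussian vector plus $\sum_j\phi(\langle v_j,a_j\rangle)v_{j+1}$, whose coefficients are independent, centered and bounded. Hence all these laws satisfy (A1) with an absolute constant. It follows that the potentials, their gradients and their Hessians are bounded by $K$.

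**Lemma 1.** *There are constants $\rho\le1/4$, $h$ and $T$ with the following property. Let $j<m$ have parity $i$, let $i'=1-i$, and let $\|w-v_j\|\le\rho$. Starting from $w$, follow the gradient flows of $E_{i'},F_i,N_{i'},E_i$ in turn, for times $T,h,T,T$. The endpoint is within $\rho/2$ of $v_{j+1}$.*

*Proof.* We choose $\rho$ small, set $h=\rho^2$, and then choose $T$ large.

The first flow fixes $\Pi_iw$ and reduces $\|\Pi_{i'}w\|$ below $h^2$.

For the second flow, (8) gives

$$-\Pi_{i'}\nabla F_i(\Pi_iw)=e^{-\sigma^2/2}\sum_{l\equiv i,\ l<m}\psi(\theta_l)\,v_{l+1},\qquad \sigma^2=\sum_{l\equiv i,\ l<m}\|w^l\|^2\le2 .$$

We have $\theta_j\in[3/4,5/4]$ and $\sum_{l\ne j}\psi(\theta_l)\le K\rho^2$. So this vector equals $\beta(v_{j+1}+O(\rho^2))$ with $c\le\beta\le1$. The field $\nabla F_i$ is bounded and Lipschitz. After time $h$ we therefore have

$$\Pi_{i'}w=h\beta\big(v_{j+1}+O(\rho^2)\big),\qquad\|\Pi_iw\|\le2 .$$

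For small $\rho$, the direction of $\Pi_{i'}w$ is within $\rho/4$ of $v_{j+1}$, and its norm lies in $[ch,1]$.

Up to a constant, $N_{i'}=(e^{-\|\Pi_{i'}w\|^2/2}-e^{-1/2})^2$. The third flow thus preserves the direction of $\Pi_{i'}w$ and brings its norm within $\rho/8$ of one. The fourth flow reduces $\|\Pi_iw\|$ below $\rho/8$. ∎

### D.2 One loss that runs the whole schedule

Let $H=3T+h$, and list the six potentials as $V_1,\dots,V_6$. Alternating the two parities in Lemma 1 gives a flow

$$\frac{dw}{ds}=-\sum_l\chi_l(s)\nabla V_l(w),\tag{9}$$

where the $\chi_l$ are indicator functions of period $2H$. By Grönwall's inequality, there is a constant $\eta>0$ with the following property. If we add to (9) any forcing whose norm has integral at most $\eta$ on each interval $[jH,(j+1)H]$, then still

$$\|w(jH)-v_j\|\le\rho\qquad(0\le j\le m).\tag{10}$$

Choose trigonometric polynomials $\tilde\chi_l$ of period $2H$ that are close to the $\chi_l$ in $L^1$. Take them close enough that substituting them amounts to a forcing with integral at most $\eta/2$. For a small constant $\omega$, chosen last, define

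$$R_\iota(w,\xi,r)=-\xi+\omega\sum_l\tilde\chi_l(\omega\xi)V_l(w)+\cos r-\iota\,\omega^2\,\Gamma(w)\sin r,\qquad \Gamma(w)=e^{-\|w^m\|^2/2}\psi(\theta_m).\tag{11}$$

By (8), $0\le\Gamma\le1$ and $\|\nabla\Gamma\|\le K$.

We now realize (11) as a population loss. Take $\ell(u,y)=3\cos(u+y)$ for real $y$, and $\ell(u,\star)=-3u$ for one extra label $\star$. This loss satisfies (A2). With $\mathbf e_\xi$ and $\mathbf e_r$ the coordinate vectors of the clock and the trigger, $P$ is the following mixture.

- With probability $1/3$ each, $(x,y)=(\mathbf e_\xi,\star)$ or $(\mathbf e_r,0)$. These give $-\xi$ and $\cos r$.
- With probability $\omega^2/3$, $(x,y)=(a_m+\mathbf e_r,\ \zeta\pi/2)$. By (8) and the evenness of $\phi$, this gives the last term.
- By the product formula for cosines, the sum over $l$ is a finite combination of terms $\mathbb E\cos(\langle w,x\rangle+\nu\omega\xi+y)$. Absorb the signs into $y$. A term with coefficient $\gamma\ge0$ in (11) is produced by drawing $(x+\nu\omega\mathbf e_\xi,y)$ with probability $\gamma/3$. These probabilities total $O(\omega)$.
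- With the remaining probability, $(x,y)=(0,\pi/2)$, which contributes zero.

This distribution satisfies (A1) with an absolute constant. Its mixture weights do not depend on $\iota$ or on the $v_j$.

### D.3 The two curves separate

Consider the gradient flow of (11). It satisfies $\dot\xi=1+O(\omega^2)$ and $\dot w=O(\omega)$. In the variable $s=\omega\xi$,

$$\frac{dw}{ds}=-\sum_l\tilde\chi_l(s)\nabla V_l(w)+O(\omega).$$

For small $\omega$, (10) applies. So $\|w-v_m\|\le\rho$ at some time $t_1\le Km$, and $\Gamma\ge c$ throughout $[t_1,t_1+1]$.

The trigger obeys $\dot r=\sin r+\iota\,\omega^2\Gamma\cos r$. If $\iota=0$, it stays at zero.

If $\iota=1$, it stays nonnegative, because $\Gamma\ge0$. Until it first reaches $\pi/2$, it satisfies $\dot r\ge\max(\sin r,\ \omega^2\Gamma)$. So by time $t_1+1$ it has reached $c\omega^2$, and by time $Km$ it has reached $\pi/2$. Let $I$ be the time interval in which it first passes from $\pi/3$ to $\pi/2$. Then $|I|<1$.

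Across $I$, the loss changes by $-|I|-\frac12+O(\omega)$ when $\iota=1$, and by $-|I|+O(\omega)$ when $\iota=0$. Hence **the two loss curves differ by at least $1/5$ at some time $\tau_*\le Km$**, namely at an endpoint of $I$.

**The bounded loss.** For part (b), put $\kappa=\omega^2/(2mH)$. In (11), replace $-\xi$ by $-\sin(\kappa\xi)$, which is produced by the example $(\kappa\mathbf e_\xi,\pi/2)$. Multiply the second and fourth terms by $\kappa$. The label $\star$ is now unused.

While $\xi\le2mH/\omega$, we have $\dot\xi=\kappa(1+O(\omega^2))$. The equation for $dw/ds$ therefore keeps the same form, and now $t_1\le Km^2$. The trigger reaches $c\kappa\omega^2$ by time $t_1+1$, and reaches $\pi/2$ after a further time $K\log(2m)$. Across $I$, all terms other than $\cos r$ change by $O(\omega)$. The curves thus differ by at least $1/5$ at some time $\tau_*\le Km^2$.

## E Proof of Theorem 4

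### E.1 The pilot cannot see the end of the chain

Draw $v_1,\dots,v_m$ independently and uniformly from the unit spheres of their blocks. Give the forecaster $n$ draws from every source. This is enough to simulate $n$ examples from $P$.

**Lemma 2.** *Let $\lambda=p/16$ and $\alpha=n/\lambda$. If $m\ge1$, $\alpha\le1/2$ and $\alpha^{2^m}\le1/\lambda$, then the laws of these data under $\iota=0$ and $\iota=1$ are within total variation distance $1/2$.*

*Proof.* Let $\mathcal S_j$ be the data from sources $0,\dots,j-1$. Let $U_j$ be the inner product of two independent draws from the posterior of $v_j$ given $\mathcal S_j$. Define

$$e_j=\lambda^{-1}\log\mathbb E\,e^{\lambda U_j^2}\in[0,1].$$

Since $v_0$ is known, $e_0=1$.

Fix $j<m$ and condition on $\mathcal S_j$. Let $\mathbb E_0$ denote expectation when source $j$ is replaced by independent standard Gaussians. Let $\mathcal L(v)$ be the likelihood ratio of source $j$ against this law, given $v_{j+1}=v$ and averaged over the posterior of $v_j$.

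The source has marginal density $Z=\mathbb E_v\mathcal L(v)$, and the new posterior has density $\mathcal L/Z$. For $f\ge0$, Cauchy–Schwarz under the posterior, followed by Jensen's inequality, gives

$$\mathbb Ef(U_{j+1})=\mathbb E\,\mathbb E_0\frac{\mathbb E_{v,v'}[\mathcal L(v)\mathcal L(v')f(U)]}{Z}\le\Big(\mathbb E\,\mathbb E_0\,\mathbb E_{v,v'}\big[\mathcal L(v)\mathcal L(v')f(U)^2\big]\Big)^{1/2}.\tag{12}$$

Here $U=\langle v,v'\rangle$ for independent uniform $v,v'$.

Let $u,u'$ be two posterior draws of $v_j$. Integrate over the Gaussian outputs $z_j$. Then use (8) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$:

$$\mathbb E\,\mathbb E_0[\mathcal L(v)\mathcal L(v')]=\mathbb E\Big(\mathbb E_a\,e^{U\phi(\langle u,a\rangle)\phi(\langle u',a\rangle)}\Big)^n\le\mathbb E\,e^{n|U|U_j^2+nU^2}\le e^{n|U|e_j+nU^2}.$$

In this display $U$ is fixed. The last step is Jensen's inequality, which applies because $n|U|\le\lambda$.

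Take $f(U)=e^{\lambda U^2}$ in (12), and use $n|U|e_j\le\lambda U^2+n^2e_j^2/(4\lambda)$. The total coefficient of $U^2$ is at most $4\lambda=p/4$. The even moments of $\sqrt p\,U$ are at most those of a standard Gaussian, so $\mathbb Ee^{pU^2/4}\le\sqrt2$. Hence

$$e_{j+1}\le\frac1{4\lambda}+\frac{\alpha^2e_j^2}8\le\max\big(1/\lambda,\ \alpha^2e_j^2\big).$$

By induction, $e_m\le\max(1/\lambda,\alpha^{2^m})=1/\lambda$.

Finally, $\mathcal S_m$ has the same law under both hypotheses. Given $v_m$, source $m$ has likelihood ratio $\prod(1+\zeta\,\phi(\langle v_m,a_m\rangle))$, where the product runs over its $n$ draws. By (8) and Jensen's inequality, the chi-squared divergence satisfies

$$1+\chi^2\le\mathbb E(1+U_m^2)^n\le e^{ne_m}\le e^{\alpha}<2 .$$

The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac12$. ∎

### E.2 Choice of parameters

Take $p=\lceil\sqrt{nd}\,\rceil$ and $m=\lceil\log_2(4\Lambda)\rceil$. Then $1\le m\le K\log(2+\Lambda)\le K\log\log d$. The instance uses $D=(m+1)p+2\le Km\sqrt{nd}$ coordinates, which is at most $d$ under either hypothesis of the theorem.

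For large $d$, we have $\alpha\le16\sqrt{n/d}\le(n/2d)^{1/4}\le1/2$. Therefore

$$\alpha^{2^m}\le(n/2d)^{\Lambda}=1/d\le1/\lambda,$$

and Lemma 2 applies.

It remains to pass from gradient flow to SGD. Let $\delta_t$ be the difference between the SGD iterate and the gradient descent iterate with step $1/d$. The population gradient is bounded and $K$-Lipschitz, and $\mathbb E\|x\|^2\le KD$. Thus

$$\mathbb E\|\delta_{t+1}\|^2\le(1+K/d)\,\mathbb E\|\delta_t\|^2+KD/d^2 .$$

Up to time $\tau_*$, gradient descent stays within $Ke^{K\tau_*}/d$ of the flow. So at $t_*=\lfloor\tau_*d\rfloor$, the value $L_{t_*}$ is within $Ke^{K\tau_*}\sqrt{D/d}$ of the loss of the flow at time $\tau_*$.

We have $\tau_*\le Km$ in case (a) and $\tau_*\le Km^2$ in case (b). In both cases, for large $K_0$ and $d$, the hypotheses make this error at most $1/60$ and ensure that $\tau_*\le\tau$.

The values of $L_{t_*}$ under $\iota=0$ and $\iota=1$ therefore differ by at least $1/6$. They do not depend on $v_1,\dots,v_m$, because SGD is equivariant under rotations of blocks $1,\dots,m$. By Lemma 2, the expected errors of any forecaster under the two priors sum to at least $\frac16\cdot\frac12$. One of them is at least $1/24$, and so is the worst-case error. ∎
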